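# A direct construction of the adjoint arc in nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Loewen–Rockafellar necessary conditions for Bolza problems with state and endpoint constraints. The hypotheses are the original ones: the data are Lipschitz, the velocity sets are convex and integrably bounded, the Lagrangian is convex in the velocity, and the state constraint is lower semicontinuous with pointed normal cones along the solution. One adjoint function of bounded variation is shown to satisfy the Hamiltonian, Euler–Lagrange, Weierstrass and transversality conditions. The proof uses a single quadratic penalization. It relies on no earlier theorem on necessary conditions in optimal control and on no dualization theorem.

## 1. Introduction

This paper concerns the problem

$$
(P)\qquad
\begin{aligned}
&\text{minimize}\quad \Lambda[x]:=l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt\\
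&\text{over } x\in AC([a,b];\mathbb R^n)\text{ with }\dot x(t)\in F(t,x(t))\text{ a.e.},\\
&x(t)\in X(t)\ \ \forall t\in[a,b],\qquad (x(a),x(b))\in S.
\end{aligned}
$$

Loewen and Rockafellar [9] proved that a solution of $(P)$ has one adjoint function satisfying three kinds of necessary conditions at once, with no assumption of calmness or normality. Our purpose is to give a simpler proof of their theorem in its full generality.

Two features shorten the argument. First, all the constraints are handled by one penalty. The state constraint is imposed at only finitely many times in each approximate problem, so the approximate adjoint function is given by an explicit formula. Second, the three conditions all come from one pointwise inequality. In particular, the Hamiltonian inclusion follows from it by estimating a single difference quotient.

For $\lambda\ge0$ put

$$H_\lambda(t,x,p):=\max\{\langle p,v\rangle-\lambda L(t,x,v):v\in F(t,x)\}.$$

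The hypotheses and the cone $N(t,x)$ are described in §2. The symbols $\partial$ and $N_A$ denote Clarke's generalized gradient and normal cone, with $t$ held fixed.

**1.1. Theorem** ([9, Theorem 1.1]). *Suppose that (H1)–(H7) hold, that $\bar x$ solves $(P)$, and that*

$$\text{(CQ)}\qquad N(t,\bar x(t))\ \text{ is pointed for every } t\in[a,b].$$

*Then there are $\lambda\in\{0,1\}$ and $p\in BV([a,b];\mathbb R^n)$, not both zero, and an integrable function $\nu$ with $\nu(t)\in N(t,\bar x(t))$ for all $t$, such that for almost every $t$,*

(a) $(-\dot p(t)+\nu(t),\dot{\bar x}(t))\in\partial H_\lambda(t,\bar x(t),p(t))$;

(b) $(\dot p(t)-\nu(t),p(t))\in\lambda\partial L(t,\bar x(t),\dot{\bar x}(t))+N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))$;

(c) $p(t)\in\lambda\partial_vL(t,\bar x(t),\dot{\bar x}(t))+N_{F(t,\bar x(t))}(\dot{\bar x}(t))$.

*In addition,*

(d) $(p(a),-p(b))\in\lambda\partial l(\bar x(a),\bar x(b))+N_S(\bar x(a),\bar x(b))$;

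(e) *the singular part of $dp$ is $N(t,\bar x(t))$-valued, and is supported on*

$$\{t:N(t,\bar x(t))\ne\{0\}\}=\{t:(t,\bar x(t))\in\operatorname{bdry}\operatorname{Gr}X\}.$$

The proof is in §3. It uses two finite-dimensional facts, which are proved independently in §4.

**Comments on the literature.** The proof in [9] starts from Clarke's Hamiltonian conditions for state-constrained inclusions [4, Theorem 3.5.2]. It applies them to truncations of a strictly convexified problem in one more dimension, and recovers (a)–(c) through a calculus of Hamiltonians. Refinements for unbounded inclusions appear in [10].

A later route first proves an Euler–Lagrange condition for unconstrained Bolza problems, and then reduces constrained problems to that case. See Ioffe [7], Vinter and Zheng [14, 15], Vinter [13], and the shorter treatment by Ioffe [8]. For convex velocity sets, the Hamiltonian inclusion is then deduced from a dualization theorem [11, 7, 2]. These works reach sharper inclusions and wider classes of problems than Theorem 1.1, and we do not reprove those extensions. For Theorem 1.1 itself, the argument below dispenses with the preliminary theorem, the reductions and the dualization theorem.

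Several ingredients are borrowed.

- Replacing the state in $F$ and $L$ by an independent variable is Clarke's decoupling method [5], which also leads to Hamiltonian inclusions. We claim no priority for the unperturbed case of the difference quotient in §4.
- Applying Ekeland's principle to a quadratically penalized, decoupled problem follows Vinter and Zheng [14] (see also [13, Chapter 7]). This is the closest earlier argument.
- Lifting vector measures to the unit sphere comes from the proof of Reshetnyak's theorems [1, §2.6].
- Approximation by finitely many point constraints, and the final use of Mazur's lemma, are standard.

Our contribution is to arrange these ideas so that one approximation yields the whole theorem.

## 2. The constraints

Let $B$ be the open Euclidean unit ball, $\overline B$ its closure, and $\Sigma$ the unit sphere in $\mathbb R^n$.

**Basic hypotheses.** As in [9], a relatively open set $\Omega\subseteq[a,b]\times\mathbb R^n$ with sections $\Omega_t$ is given, and admissible arcs must have their graphs in $\Omega$.

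- **(H1)** $l$ is Lipschitz on $S_0:=\overline{\Omega_a}\times\overline{\Omega_b}$, and $S\cap S_0$ is closed.
- **(H2)** $F$ is $\mathcal L\times\mathcal B$ measurable on $\Omega$.
- **(H3)** On $\Omega$, $F$ has nonempty compact convex values, and $F(t,x)\subseteq\phi_F(t)\overline B$ with $\phi_F\in L^1$.
- **(H4)** $F(t,y)\subseteq F(t,x)+k_F(t)|y-x|\overline B$ for $x,y\in\Omega_t$, with $0\le k_F\in L^1$.
- **(H5)** $X$ has closed values and is lower semicontinuous at the points of $\operatorname{Gr}X\cap\Omega$.
- **(H6)** For some $\varepsilon>0$, $L$ is real-valued and $\mathcal L\times\mathcal B$ measurable on $\operatorname{Gr}(F+\varepsilon B)$, and $L(t,x,\cdot)$ is convex on $F(t,x)+\varepsilon B$.
- **(H7)** $L(t,\cdot,\cdot)$ is Lipschitz of rank $k_L(t)$ on $\operatorname{Gr}(F(t,\cdot)+\varepsilon B)$, with $k_L,\ k_Lk_F\in L^1$.

To say that $\bar x$ solves $(P)$ means that it is admissible, $\Lambda[\bar x]$ is finite, and no admissible arc has smaller cost, $-\infty$ included.

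Fix $r>0$ with $\bar x(t)+r\overline B\subseteq\Omega_t$ for all $t$. Put $\bar c:=(\bar x(a),\bar x(b))$ and

$$
\begin{aligned}
C&:=\{c\in S:|c-\bar c|\le r\},\\
G(t)&:=\{(u,v):|u-\bar x(t)|\le r,\ v\in F(t,u)\},\\
k&:=1+k_F+k_L+k_Lk_F\in L^1 .
\end{aligned}
$$

The sets $C$ and $G(t)$ are compact. If $(u,v)\in G(t)$ and $|u'-\bar x(t)|\le r$, then (H4) and (H7) provide $v'\in F(t,u')$ with

$$|v'-v|\le k(t)|u'-u|,\qquad |L(t,u',v')-L(t,u,v)|\le k(t)|u'-u|.\tag{2.1}$$

**The state constraint.** For $x\in X(t)$ let

$$\pi(t,x):=\{\zeta:\exists\sigma>0\text{ with }\langle\zeta,y-x\rangle\le\sigma|y-x|^2\ \ \forall y\in X(t)\}.$$

If $\xi$ is a point of $X(t)$ nearest to $y$, then $y-\xi\in\pi(t,\xi)$. The cone $N(t,x)$ is the closed convex hull of all limits of vectors $\zeta_i\in\pi(t_i,x_i)$ with $(t_i,x_i)\to(t,x)$ in $\operatorname{Gr}X$. We abbreviate $N(t):=N(t,\bar x(t))$. Pointedness means $N(t)\cap-N(t)=\{0\}$. A vector measure is *$N(t)$-valued* if it equals $\gamma\,d\mu$ with $\mu\ge0$ and $\gamma(t)\in N(t)$ $\mu$-a.e. Boundaries are taken relative to $[a,b]\times\mathbb R^n$.

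**2.1. Lemma.** (i) *There are times $\tau_1,\tau_2,\dots$ such that every continuous function $x$ with $x(\tau_j)\in X(\tau_j)$ for all $j$ satisfies $x(t)\in X(t)$ for all $t$.*

(ii) *$N(t)\neq\{0\}$ if and only if $(t,\bar x(t))\in\operatorname{bdry}\operatorname{Gr}X$.*

*Proof.* (i) The sets $\{x:x(t)\notin X(t)\}$ are open in the separable metric space $C([a,b];\mathbb R^n)$. By Lindelöf's theorem, countably many of them have the same union as the whole family.

(ii) Near an interior point of $\operatorname{Gr}X$ we have $\pi=\{0\}$. At a boundary point, take $(t_i,y_i)\to(t,\bar x(t))$ with $y_i\notin X(t_i)$. By (H5), nearest points $\xi_i\in X(t_i)$ to $y_i$ exist for large $i$ and tend to $\bar x(t)$. Any cluster point of $(y_i-\xi_i)/|y_i-\xi_i|$ is a unit vector in $N(t)$. □

**Functions of bounded variation.** An element $p$ of $BV$ is determined by the measure $dp$ and one endpoint value. We use the representative with $p(t)=p(a)+dp([a,t))$ for $t<b$ and $p(b)=p(a)+dp([a,b])$. For absolutely continuous $y$,

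$$\int_{[a,b]}\langle y,dp\rangle=\langle p(b),y(b)\rangle-\langle p(a),y(a)\rangle-\int_a^b\langle p,\dot y\rangle\,dt.\tag{2.2}$$

**Standard tools.** Besides textbook integration theory and weak compactness, we use the following.

- *Ekeland's principle* [6]. Let $J$ be lower semicontinuous and bounded below on a complete metric space $(W,\rho)$, and let $J(\bar z)\le\inf J+\eta^2$ with $\eta>0$. Then some $z'$ with $\rho(z',\bar z)\le\eta$ minimizes $J+\eta\rho(\cdot,z')$.
- *Measurable selection* [3, Theorems III.22, III.23]. An $\mathcal L\times\mathcal B$ measurable subset of $[a,b]\times\mathbb R^d$ has a measurable projection on $[a,b]$, and a measurable selection defined on that projection.
- *Disintegration* [1, Theorem 2.28]. A finite Borel measure $\theta\ge0$ on $[a,b]\times\Sigma$ with first marginal $\mu$ has the form $d\theta_t(e)\,d\mu(t)$, for a measurable family of probability measures $\theta_t$.
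- *The minimax theorem* [12]. For a continuous concave–convex function on a product of nonempty compact convex sets, $\max\min=\min\max$.
- *Elementary calculus of locally Lipschitz functions* [4, §§2.1–2.4]. The map $\partial f$ is locally bounded, has convex values and closed graph, and contains $0$ at a local minimizer. Also $\partial(f+g)\subseteq\partial f+\partial g$, and the distance function $d_A$ satisfies $\partial d_A\subseteq N_A$ on $A$. If $y$ minimizes $f$ over a closed set $A$ and $f$ has Lipschitz rank $K$ near $y$, then $y$ is a local minimizer of $f+Kd_A$.

## 3. Proof of Theorem 1.1

**An auxiliary problem.** Let $W$ be the set of triples $z=(c,u,v)$, where $c=(c^a,c^b)\in C$ and $(u,v)$ is a measurable selection of $G$, modulo null sets. It is complete for the metric

$$\rho(z,z'):=|c-c'|+\int_a^b\big(k|u-u'|+|v-v'|\big)\,dt.$$

To $z$ we attach the arc $x(t):=c^a+\int_a^tv$. Then $\|x-x'\|_\infty\le\rho(z,z')$, and $\bar z:=(\bar c,\bar x,\dot{\bar x})$ has the arc $\bar x$.

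The hypotheses do not give $L$ an integrable lower bound on $G$, so we use

$$L_m(t,u,v):=\max\{L(t,u,v),\ L(t,\bar x(t),\dot{\bar x}(t))-m\},\qquad m\in\mathbb N.$$

This function satisfies (H6), (H7) and (2.1) in place of $L$. For each fixed $t$, it agrees with $L$ on the compact set $G(t)$ once $m$ is large. With the times $\tau_j$ of Lemma 2.1, define

$$
\begin{aligned}
I_m(z)&:=l(c)+\int_a^bL_m(t,u,v)\,dt,\\
Q_i(z)&:=|x(b)-c^b|^2+\int_a^bk|x-u|^2\,dt+\sum_{j\le i}d_{X(\tau_j)}(x(\tau_j))^2 .
\end{aligned}
$$

The functional $I_m:W\to(-\infty,+\infty]$ is bounded below, and it is lower semicontinuous by Fatou's lemma. Each $Q_i$ is continuous. Moreover $I_m(\bar z)=\Lambda[\bar x]$ and $Q_i(\bar z)=0$.

**3.1. Lemma.** *For each $m$, $\ \inf_W(I_m+iQ_i)\to\Lambda[\bar x]$ as $i\to\infty$.*

*Proof.* The infima are nondecreasing in $i$ and at most $\Lambda[\bar x]$. If the claim fails, there are $\Lambda'<\Lambda[\bar x]$ and points $z_i=(c_i,u_i,v_i)$ with $I_m(z_i)+iQ_i(z_i)\le\Lambda'$. Then $Q_i(z_i)\to0$.

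By (H3) and the Dunford–Pettis criterion, we may assume that $c_i\to c\in C$ and $v_i\to v$ weakly in $L^1$. The arcs $x_i$ converge pointwise and boundedly to $x(t):=c^a+\int_a^tv$. Since $Q_i(z_i)\to0$,

$$x(b)=c^b,\qquad x(\tau_j)\in X(\tau_j)\ \ \forall j,\qquad \int_a^bk|u_i-x|\,dt\to0.$$

Hence $x$ satisfies the endpoint and state constraints, and $\|x-\bar x\|_\infty\le r$.

By (2.1), choose measurable $v_i'(t)\in F(t,x(t))$ such that both $|v_i'-v_i|$ and $|L_m(t,x,v_i')-L_m(t,u_i,v_i)|$ are at most $k|u_i-x|$. Then $v_i'\to v$ weakly, and $\limsup I_m(c,x,v_i')\le\Lambda'$.

Extend $I_m(c,x,\cdot)$ to $L^1$ by the value $+\infty$ off the selections of $F(\cdot,x(\cdot))$. This functional is convex and strongly lower semicontinuous, hence weakly lower semicontinuous. So $x$ is admissible and $\Lambda[x]\le I_m(c,x,v)\le\Lambda'$, a contradiction. □

For each $m\ge1/r$, choose $i=i_m$ with $\inf(I_m+iQ_i)\ge\Lambda[\bar x]-1/m^2$. Ekeland's principle gives $z_m=(c_m,u_m,v_m)$, with arc $x_m$, such that

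$$\rho(z_m,\bar z)\le1/m,\qquad z_m\ \text{ minimizes }\ I_m+iQ_i+\rho(\cdot,z_m)/m.\tag{3.1}$$

**The approximate adjoint arc.** For $j\le i$, let $\xi_{mj}$ be a point of $X(\tau_j)$ nearest to $x_m(\tau_j)$. Since $\bar x(\tau_j)\in X(\tau_j)$, we have

$$\zeta_{mj}:=2i\,(x_m(\tau_j)-\xi_{mj})\in\pi(\tau_j,\xi_{mj}),\qquad|\xi_{mj}-\bar x(\tau_j)|\le2/m.\tag{3.2}$$

Define $w_m\in L^1$ and $p_m\in BV$ by

$$w_m:=2ik\,(x_m-u_m),\qquad p_m(b):=2i\,(c_m^b-x_m(b)),\qquad dp_m:=w_m\,dt+\sum_{j\le i}\zeta_{mj}\delta_{\tau_j}.$$

Write $\Delta c=c-c_m$, $\Delta u=u-u_m$, and so on. For $(u,v)\in G(t)$, put

$$
\begin{aligned}
h_m(t,u,v):={}&L_m(t,u,v)-L_m(t,u_m,v_m)-\langle w_m,\Delta u\rangle-\langle p_m,\Delta v\rangle\\
&+ik|\Delta u|^2+\tfrac1m\big(k|\Delta u|+|\Delta v|\big),
\end{aligned}
$$

where $u_m,v_m,w_m,p_m,k$ are evaluated at $t$.

**3.2. Proposition.** *There is a constant $K_m$ such that*

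$$l(c)-l(c_m)\ge\langle(p_m(a),-p_m(b)),\Delta c\rangle-K_m|\Delta c|^2-\tfrac1m|\Delta c|\qquad\forall c\in C.\tag{3.3}$$

*Furthermore, for almost every $t$,*

$$h_m(t,u,v)\ge0\qquad\forall(u,v)\in G(t),\tag{3.4}$$

$$|w_m(t)|\le6k(t)\,(1+|p_m(t)|).\tag{3.5}$$

*Proof.* Let $z\in W$. Bound $d_{X(\tau_j)}(x(\tau_j))$ by $|x(\tau_j)-\xi_{mj}|$ and expand the squares in $Q_i$. The quantities $\|\Delta x\|_\infty$, $|\Delta c|$ and $\int k|\Delta u|$ are each at most $\rho(z,z_m)$. So, for a constant $K_m$ independent of $z$,

$$
\begin{aligned}
i\,[Q_i(z)-Q_i(z_m)]\le{}&-\langle p_m(b),\Delta x(b)-\Delta c^b\rangle+\int_{[a,b]}\langle\Delta x,dp_m\rangle\\
&+\int_a^b\big(ik|\Delta u|^2-\langle w_m,\Delta u\rangle\big)\,dt+K_m\rho(z,z_m)^2 .
\end{aligned}
$$

Integrating by parts with (2.2) and using (3.1), we get

$$
\begin{aligned}
0\le{}&l(c)-l(c_m)-\langle(p_m(a),-p_m(b)),\Delta c\rangle+\tfrac1m|\Delta c|\\
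&+\int_a^bh_m(t,u,v)\,dt+K_m\rho(z,z_m)^2.
\end{aligned}\tag{3.6}
$$

The choice $(u,v)=(u_m,v_m)$ gives (3.3).

Suppose (3.4) fails. By measurable selection, there are $\kappa>0$, a set $E_0$ of positive measure, and a measurable selection $(u,v)$ of $G$ on $E_0$ for which

$$h_m(t,u,v)\le-\kappa,\qquad k|\Delta u|+|\Delta v|\le1/\kappa.$$

Take $E\subseteq E_0$ of measure $s>0$. In (3.6), use $c=c_m$, this selection on $E$, and $(u_m,v_m)$ elsewhere. The result is $0\le-\kappa s+K_ms^2/\kappa^2$, which is false for small $s$.

Finally, $|x_m(t)-\bar x(t)|\le r$. We may therefore take $u=x_m(t)$ in (3.4), with $v$ supplied by (2.1). Then $\langle w_m,\Delta u\rangle=2ik|\Delta u|^2$, and so

$$0\le k|\Delta u|\,\big(3+|p_m|-i|\Delta u|\big).$$

Since $|w_m|=2ik|\Delta u|$, this gives (3.5). □

**Passage to the limit.** Record the size and direction of each jump of $p_m$ in a nonnegative measure on $[a,b]\times\Sigma$:

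$$\theta_m:=\sum_{j:\ \zeta_{mj}\neq0}|\zeta_{mj}|\,\delta_{(\tau_j,\ \zeta_{mj}/|\zeta_{mj}|)}.$$

Let $\lambda_m:=(1+|p_m(a)|+\|\theta_m\|)^{-1}$. Multiply $p_m$, $w_m$ and $\theta_m$ by $\lambda_m$, keeping their names. Then

$$\lambda_m+|p_m(a)|+\|\theta_m\|=1,\qquad|w_m|\le6k\,(\lambda_m+|p_m|).\tag{3.7}$$

Gronwall's inequality gives $\lambda_m+|p_m(t)|\le\exp(6\|k\|_1)$, so the $w_m$ have a common integrable bound. Pass to a subsequence along which

- $\lambda_m\to\lambda$, and $p_m(a)$ converges;
- $w_m\to w$ weakly in $L^1$, and $\theta_m\to\theta$ weak\*;
- $(u_m,v_m)\to(\bar x,\dot{\bar x})$ almost everywhere, which is possible by (3.1).

Disintegrate $\theta$ as $d\theta_t(e)\,d\mu(t)$, and define

$$\gamma(t):=\int_\Sigma e\,d\theta_t(e),\qquad p(a):=\lim p_m(a),\qquad dp:=w\,dt+\gamma\,d\mu.$$

Then $p_m(t)\to p(t)$ at $t=a$, at $t=b$, and wherever $\mu\{t\}=0$, hence almost everywhere. The measures $\theta_m$ are nonnegative and live on a compact space, so their masses converge. Thus

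$$\lambda+|p(a)|+\|\mu\|=1.\tag{3.8}$$

Every point $(t,e)$ in the support of $\theta$ is a limit of points in the supports of the $\theta_m$. By (3.2) and the definition of $N$, it satisfies $e\in N(t)$. Hence, for $\mu$-a.e. $t$, the probability $\theta_t$ is carried by the compact set $N(t)\cap\Sigma$, and its barycenter $\gamma(t)$ lies in the convex hull of that set. By (CQ), this convex hull excludes the origin. Therefore

$$\gamma(t)\in N(t)\setminus\{0\}\qquad\mu\text{-a.e.}\tag{3.9}$$

After a change on a $\mu$-null set, $\gamma$ is Borel and $\gamma(t)\in N(t)$ for all $t$.

Suppose that $\lambda=0$ and $p=0$. By (3.7), $w_m\to0$ almost everywhere, so $w=0$. Then $\gamma\,d\mu=dp=0$, and (3.9) forces $\mu=0$. This contradicts (3.8), so $\lambda$ and $p$ are not both zero.

If $\lambda>0$, divide $\lambda_m,p_m,w_m$ and $\lambda,p,w,\mu$ by this number. We may thus assume $\lambda\in\{0,1\}$.

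Write $d\mu=g\,dt+d\mu_s$, with $g$ finite and nonnegative and $\mu_s$ singular, and set $\nu:=g\gamma$. Then $\nu$ is integrable, $\nu(t)\in N(t)$ for all $t$, and

$$\dot p-\nu=w\quad\text{a.e.}\tag{3.10}$$

The singular part of $dp$ is $\gamma\,d\mu_s$. Together with Lemma 2.1(ii), this proves (e).

**The inclusions.** Multiply (3.3) by $\lambda_m$. Replacing $\lambda_m l$ by $\lambda l$ introduces an error of at most $|\lambda_m-\lambda|\operatorname{Lip}(l)\,|\Delta c|$. Lemma 4.1 then gives (d), because $C$ and $S$ coincide near $\bar c$.

Now fix $t$, outside a null set, such that (3.4) holds for all $m$, the sequence $w_m(t)$ is bounded, and

$$(u_m(t),v_m(t),p_m(t))\to(\bar x(t),\dot{\bar x}(t),p(t)).$$

For large $m$ we have $L_m=L$ on $G(t)$. Multiply (3.4) by $\lambda_m$ and replace $\lambda_mL$ by $\lambda L$ in the same way. For all $(u,v)\in G(t)$, we obtain

$$\lambda\,[L(t,u,v)-L(t,u_m,v_m)]\ge\langle w_m,\Delta u\rangle+\langle p_m,\Delta v\rangle-\sigma_m|\Delta u|^2-\eta_m(|\Delta u|+|\Delta v|),$$

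where $\sigma_m=\lambda_mi_mk(t)$ and $\eta_m=k(t)(|\lambda_m-\lambda|+\lambda_m/m)\to0$.

Apply Proposition 4.2 along any subsequence on which $w_m(t)$ converges. It gives (c). It also shows that every cluster point of $w_m(t)$ lies in the closed convex set $D(t)$ of vectors $\omega$ satisfying both

$$
\begin{aligned}
(-\omega,\dot{\bar x}(t))&\in\partial H_\lambda(t,\bar x(t),p(t)),\\
(\omega,p(t))&\in\lambda\partial L(t,\bar x(t),\dot{\bar x}(t))+N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t)).
\end{aligned}
$$

Thus $d_{D(t)}(w_m(t))\to0$ for almost every $t$. By Mazur's lemma, $w$ is the almost everywhere limit of convex combinations of successively later tails of $(w_m)$. Hence $w(t)\in D(t)$ almost everywhere. In view of (3.10), this is (a) and (b), and Theorem 1.1 is proved. □

## 4. Hamiltonian calculus

It remains to prove the two finite-dimensional results used above. In both, the constants $\sigma_m$ may be unbounded.

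**4.1. Lemma.** *Let $A\subseteq\mathbb R^d$ be closed. Let $f$ be defined on $A$ and on a neighborhood of $\bar y\in A$, and be Lipschitz near $\bar y$. Suppose that $y_m\to\bar y$ in $A$, $\xi_m\to\xi$, $0\le\eta_m\to0$, $\sigma_m\ge0$, and*

$$f(y)-f(y_m)\ge\langle\xi_m,y-y_m\rangle-\sigma_m|y-y_m|^2-\eta_m|y-y_m|\qquad\forall y\in A.$$

*Then $\xi\in\partial f(\bar y)+N_A(\bar y)$.*

*Proof.* The point $y_m$ minimizes over $A$ the function

$$y\mapsto f(y)-\langle\xi_m,y\rangle+\sigma_m|y-y_m|^2+\eta_m|y-y_m|.$$

For large $m$, this function has a Lipschitz rank $K$ independent of $m$ on a small enough neighborhood of $y_m$. Adding $Kd_A$ makes $y_m$ an unconstrained local minimizer, so

$$\xi_m\in\partial f(y_m)+K\partial d_A(y_m)+\eta_m\overline B.$$

In the limit, $\xi\in\partial f(\bar y)+K\partial d_A(\bar y)\subseteq\partial f(\bar y)+N_A(\bar y)$. □

**Assumptions.** We now fix $t$ and omit it. Thus $F$ is Lipschitz on a closed ball about $\bar x\in\mathbb R^n$, with nonempty compact convex values and graph $G$. The function $L$ is Lipschitz on $\operatorname{Gr}(F+\varepsilon B)$ and convex in $v$. Fix $\lambda\ge0$.

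By (2.1) and the boundedness of $F$, the function $H:=H_\lambda$ is locally Lipschitz. By definition, $\partial H(\bar x,p)$ consists of the vectors whose inner product with every $(\alpha,\beta)$ is at most

$$H^\circ(\bar x,p;\alpha,\beta):=\limsup_{(u,q)\to(\bar x,p),\ s\downarrow0}\frac{H(u+s\alpha,q+s\beta)-H(u,q)}{s}.$$

**4.2. Proposition.** *Suppose that $(u_m,v_m)\to(\bar x,\bar v)$ in $G$, $(w_m,p_m)\to(w,p)$, $0\le\eta_m\to0$ and $\sigma_m\ge0$. Suppose also that for all $(u,v)\in G$,*

$$
\begin{aligned}
\lambda\,[L(u,v)-L(u_m,v_m)]\ge{}&\langle w_m,u-u_m\rangle+\langle p_m,v-v_m\rangle\\
&-\sigma_m|u-u_m|^2-\eta_m\big(|u-u_m|+|v-v_m|\big).
\end{aligned}\tag{4.1}
$$

*Then*

(a) $(-w,\bar v)\in\partial H(\bar x,p)$;

(b) $(w,p)\in\lambda\partial L(\bar x,\bar v)+N_G(\bar x,\bar v)$;

(c) $p\in\lambda\partial_vL(\bar x,\bar v)+N_{F(\bar x)}(\bar v)$.

*Proof.* (a) Fix $(\alpha,\beta)$. Choose $s_m\downarrow0$ with $s_m\sigma_m\to0$, and put $u_m':=u_m-s_m\alpha$. For large $m$, inequality (4.1) with $u=u_m'$ gives

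$$\max_{v\in F(u_m')}\ \min_{|q-p_m|\le\eta_m}\big\{\langle q,v-v_m\rangle-\lambda L(u_m',v)\big\}\le-\lambda L(u_m,v_m)+s_m\langle w,\alpha\rangle+o(s_m).$$

By the minimax theorem, there is $q_m$ with $|q_m-p_m|\le\eta_m$ and

$$H(u_m',q_m)\le\langle q_m,v_m\rangle-\lambda L(u_m,v_m)+s_m\langle w,\alpha\rangle+o(s_m).$$

On the other hand, $u_m'+s_m\alpha=u_m$ and $v_m\in F(u_m)$, so

$$H(u_m'+s_m\alpha,\ q_m+s_m\beta)\ge\langle q_m+s_m\beta,v_m\rangle-\lambda L(u_m,v_m).$$

Subtract and divide by $s_m$. Since $(u_m',q_m)\to(\bar x,p)$, we obtain

$$H^\circ(\bar x,p;\alpha,\beta)\ge\langle-w,\alpha\rangle+\langle\bar v,\beta\rangle.$$

As $(\alpha,\beta)$ was arbitrary, (a) follows.

(b) The domain of $L$ contains a neighborhood of $(\bar x,\bar v)$, because $F$ is Lipschitz. Apply Lemma 4.1 with $f=\lambda L$, $A=G$, and $2\eta_m$ in place of $\eta_m$.

(c) Given $v\in F(\bar x)$, choose $v_m'\in F(u_m)$ tending to $v$, and insert $(u_m,v_m')$ in (4.1). In the limit,

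$$\lambda\,[L(\bar x,v)-L(\bar x,\bar v)]\ge\langle p,v-\bar v\rangle.$$

So $\bar v$ minimizes $\lambda L(\bar x,\cdot)-\langle p,\cdot\rangle$ over $F(\bar x)$, which gives (c). □

**Remarks on the hypotheses.** The lower semicontinuity in (H5) was used only to identify the two sets in conclusion (e). Condition (CQ) was used only to show that $\lambda$ and $p$ are not both zero.

## References

1. L. Ambrosio, N. Fusco, and D. Pallara, *Functions of bounded variation and free discontinuity problems*, Oxford Univ. Press, 2000.
2. D. N. Bessis, Yu. S. Ledyaev, and R. B. Vinter, *Dualization of the Euler and Hamiltonian inclusions*, Nonlinear Anal. **43** (2001), 861–882.
3. C. Castaing and M. Valadier, *Convex analysis and measurable multifunctions*, Lecture Notes in Math. 580, Springer, 1977.
4. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, 1983.
5. F. H. Clarke, *A decoupling principle in the calculus of variations*, J. Math. Anal. Appl. **172** (1993), 92–105.
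6. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
7. A. D. Ioffe, *Euler–Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc. **349** (1997), 2871–2900.
8. A. D. Ioffe, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl. **182** (2019), 285–309.
9. P. D. Loewen and R. T. Rockafellar, *The adjoint arc in nonsmooth optimization*, Trans. Amer. Math. Soc. **325** (1991), 39–72.
10. P. D. Loewen and R. T. Rockafellar, *Optimal control of unbounded differential inclusions*, SIAM J. Control Optim. **32** (1994), 442–470.
11. R. T. Rockafellar, *Equivalent subgradient versions of Hamiltonian and Euler–Lagrange equations in variational analysis*, SIAM J. Control Optim. **34** (1996), 1300–1314.
12. M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.
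13. R. B. Vinter, *Optimal control*, Birkhäuser, 2000.
14. R. B. Vinter and H. Zheng, *The extended Euler–Lagrange condition for nonconvex variational problems*, SIAM J. Control Optim. **35** (1997), 56–77.
15. R. B. Vinter and H. Zheng, *Necessary conditions for optimal control problems with state constraints*, Trans. Amer. Math. Soc. **350** (1998), 1181–1204.
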